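# Minimal Edits Square the Teacher: On the Threshold for Solving Hard Problems by Projected Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected distillation trains a student on the nearest correct answers to its own failed attempts and recomputes them as the student changes. Because the targets move with the student, there is no fixed expert to imitate. We ask what the student turns into, and when this beats training on gold solutions.

We answer both questions in a model where the correct answers to each problem are $N$ independent draws from a teacher distribution $G$. The student can learn $G$ but cannot predict the draws. We find that refreshed minimal edits pull the student toward the *square* of the teacher.

For $H$ independent positions and substitution edits, we prove a sharp threshold at $\log N=S_2$, the mean of $-\log G$ under the normalized $G^2$. Above it, every initial student learns with $O(H)$ edited symbols in total. Below it, a student initialized on gold solutions fails for exponentially many rounds. Gold solutions, a static pool of minimal edits, and correction from the first mistake onward all require $\log N$ to reach the entropy of $G$, which is larger. The exact likelihood projection requires only the min-entropy, which is smaller. We also determine the threshold for every intermediate edit size. For arbitrary teachers and edit metrics, we show that corrections under a fixed edit budget obey the same square law.

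## 1 Introduction

Post-training on hard problems needs correct targets from outside, since the student's own attempts almost never pass the verifier. A problem usually has many correct answers, so a recipe must choose among them. Supervised fine-tuning takes a gold solution without looking at the student. Projected distillation (Deshmukh et al., 2026) takes the correct answer closest to the student's attempt, and repeats the choice every round.

Deshmukh et al. find that minimal edits beat larger rewrites and gold solutions, and that refreshed corrections beat a static pool. Their theory treats the projector as an expert and bounds the regret by a fitting error plus a drift term proportional to the edit size. On that account, correcting each mistake as it occurs is the ideal, and a small edit limits the loss from departing from it.

The nearest correct answer, however, depends on the attempt. Each round therefore changes the distribution that the next round fits. A bound in terms of the fitting error does not say where this feedback loop leads, or whether it ever produces a student that passes.

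We solve the loop in a model with a random verifier. The mechanism is that a minimal edit favors the teacher's likely symbols twice: it writes them more often, and it overwrites them less often. Repeating the edit thus weights each symbol by the square of its probability. The student becomes sharper than the teacher, and can pass problems that a perfect copy of the teacher fails.

**Our contributions.**

1. We determine the exact threshold at which projected distillation passes from exponentially long failure to success within $O(H)$ edits (Sec. 4.1). We do so along the whole continuum from minimal edits to gold solutions. For identically distributed positions, the threshold is linear in the edit size (Sec. 4.2).

2. We prove exponential separations in both directions. Refreshed minimal edits beat gold solutions, a static pool, and every projector that waits for a mistake. They lose to the likelihood projection that they are meant to approximate (Sec. 4.3).

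3. We show that just below the threshold the student's marginals settle near those of the squared teacher (Sec. 4.4). Under a fixed edit budget, we extend the square law to dependent tokens, insertions and deletions, and a contrastive loss (Sec. 4.5).

## 2 Related Work

**Learning from corrections.** SPOT (Lin and Han, 2026) trains on a frozen pool of minimal edits, and Yakovleva et al. (2026) study both offline and online edits. Verified Edit Distillation (arXiv:2612.48324) compares the cheapest of several verified repairs with a random one.

On the theoretical side, Foster et al. (2024) show that for a realizable expert, interaction in the style of DAgger (Ross et al., 2011) does not improve on behavior cloning in the worst case. Zhang et al. (2026) study its benefit without realizability. Joshi et al. (2025) show that maximum likelihood can fail when many answers are correct, and give a different learner. Misra et al. (2026) model an editor as a Markov kernel and prove that it contracts toward the optimal policy. They *assume* detailed balance with respect to that policy. We instead derive the kernel from the rule of editing minimally, and its destination need not be optimal.

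**Closest work.** Our model is Shannon's random codebook. The empirical distribution of the codeword that matches a given string is known as the favorite type (Zamir and Rose, 2001; Kontoyiannis and Zamir, 2006). To leading order, it describes one round of our loop. Natural type selection iterates that step with the source fixed and the codebook law updated. Projected distillation does the opposite.

Zanella (2020, Sec. 2.1) observes that a symmetric kernel reweighted by a density is reversible, with an invariant law that tends to the squared density as the moves become small. The square in our results comes from this observation, and Theorem 4 builds directly on it. Lemma 2 adapts the freezing argument for the random energy model (Derrida, 1981). Lemma 3 is a quantitative form of the approximation of Hájek (1964) for sampling a fixed number of items.

These results do not give a threshold. The size of a minimal edit depends on the attempt and shrinks as the student improves, so the rounds apply different, non-commuting kernels. Our main new ingredients are a potential and an order argument that hold for all edit sizes at once.

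## 3 Projected Distillation with a Random Verifier

**Setup.** An answer is a string $y\in\mathcal V^H$, with $|\mathcal V|\ge2$. A symbol may be a token or a whole reasoning step. The edit size $d(y,z)$ is the number of positions at which $y$ and $z$ differ. The *teacher* is a distribution $G$ on answers, and $\ell(y)=-\log G(y)$ is the *surprisal* of $y$.

Each problem $x$ comes with its own list $Z_1,\dots,Z_N$ of independent draws from $G$. The verifier accepts exactly $\mathcal C(x)=\{Z_1,\dots,Z_N\}$. A *student* is a distribution $\pi$ on answers that does not depend on the list. Thus $G$ is the part of correctness that the student can learn about this family of problems, and the list is the part that it cannot. For every answer,

$$1-\exp\big(-Ne^{-\ell(y)}\big)\;\le\;\Pr[y\in\mathcal C(x)]\;\le\;Ne^{-\ell(y)}. \tag{1}$$

A student therefore passes when its surprisal is well below $\log N$, and fails when it is well above.

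**Projection.** One parameter controls how much the projector cares about staying close.

**Definition 1 (Projector with slack $\lambda\in[0,1]$).** A correct attempt $y$ is kept, so that $y^+=y$. A wrong attempt is replaced by $y^+=Z_k$, where $k$ is drawn with probability proportional to $\lambda^{d(y,Z_k)}$. For $\lambda=0$, the index $k$ is uniform among the nearest entries.

Slack $0$ is the minimal edit. Slack $1$ returns a gold solution.

**Learning from projection.** In round $i$, the student $\pi_i$ attempts a random problem. The next student $\pi_{i+1}$ is the law of $y^+$, which is the maximum-likelihood fit to the targets. This is the arm of Deshmukh et al. that combines SFT on projections with SFT on the student's correct rollouts, trained to convergence in each round. We write $p_i$ for the pass rate of $\pi_i$, and $m_i=\mathbb E\,d(y,y^+)$ for the mean edit size of the round.

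The update, the pass rate and the edit size are all linear in the student. Our bounds for this update therefore also hold in expectation when each student is the empirical distribution of a finite batch of targets from fresh problems, even a batch of one.

**Assumption 1 (Independent positions).** $G=g_1\otimes\dots\otimes g_H$, where $g_j(a)\ge\gamma>0$ for all $j$ and $a$.

This assumption is in force everywhere except in Sec. 4.5. Let $G^{(\alpha)}\propto G^\alpha$ be the normalized power of the teacher, and set

$$S_1=\mathbb E_{G}\,\ell,\qquad S_2=\mathbb E_{G^{(2)}}\,\ell,\qquad S_\infty=\min_y\ell(y).$$

Then $S_\infty\le S_2\le S_1$. Both gaps are linear in $H$ when all positions share one non-uniform law.

## 4 Results

We first locate the threshold, then compare it with those of other recipes, and finally describe the student that the loop produces. Throughout, $\Delta>0$ is a fixed margin and $H\ge H_0$. Unless noted, the positive constants $c,C,H_0$ depend only on $\gamma,\lambda,\Delta$. All proofs are in Appendix B.

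### 4.1 RQ1: When does projected distillation succeed?

With the convention $0^0=1$, define

$$G_\lambda(y)\;\propto\;G(y)\sum_z G(z)\,\lambda^{d(y,z)},\qquad T(\lambda)=\mathbb E_{G_\lambda}\,\ell .$$

In particular, $T(0)=S_2$ and $T(1)=S_1$.

**Theorem 1 (Sharp threshold).** *Fix a slack $\lambda\in[0,1]$.*

*(a) If $\log N\ge T(\lambda)+\Delta H$, then for every initial student and every number of rounds $M$,*

$$\sum_{i<M}(1-p_i)\;\le\;\sum_{i<M}m_i\;\le\;CH+Me^{-cH}.$$

*(b) If $\log N\le T(\lambda)-\Delta H$ and $\pi_0=G^{(\alpha)}$ for some $\alpha\in[0,1]$, then for every $i$,*

$$p_i\;\le\;(i+1)\,e^{-cH}.$$

Above the threshold, the best of $M$ students fails with probability at most $CH/M+e^{-cH}$. This is a guarantee on the verifier's own outcome, with no residual fitting or drift term.

Part (b) needs some restriction on $\pi_0$, since an initial student might already pass. It covers the uniform student ($\alpha=0$) and the student obtained by perfect fine-tuning on gold solutions ($\alpha=1$).

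### 4.2 RQ2: What does a larger edit cost?

Let $m(\lambda)$ be the mean of $d(y,z)$ when the pair has law proportional to $G(y)G(z)\lambda^{d(y,z)}$. Up to $o(H)$, this is the size of the edits that the projector makes at its threshold to wrong attempts from $G_\lambda$. The distance between two gold solutions averages $m(1)$.

**Corollary 1 (Edit size moves the threshold).** *$T(\lambda)$ is nondecreasing in $\lambda$. If all positions share one law, then*

$$T(\lambda)=S_2+(S_1-S_2)\,\frac{m(\lambda)}{m(1)} .$$

For such a teacher, each additional edited symbol multiplies the number of correct answers that a problem must have by the same factor.

### 4.3 RQ3: How do minimal edits compare with other targets?

Call a prefix *viable* if some correct answer starts with it. The student's first mistake is the symbol that ends viability. A projector is *prefix-preserving* if it always keeps the longest viable prefix of the attempt. This includes every corrector that watches the student generate and intervenes only at mistakes, whatever it writes afterwards.

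**Theorem 2 (Baselines).** *Let $\pi_0=G$.*

*(a) If $\log N\le S_1-\Delta H$, every prefix-preserving projector gives $p_i\le(i+1)e^{-cH}$ for all $i$.*

*(b) If $\log N\le S_1-\Delta H$, any fixed number $k$ of minimal-edit rounds gives $p_k\le e^{-cH}$. Here $c$ and $H_0$ also depend on $k$.*

*(c) If $\log N\ge S_\infty+\Delta H$, one round of training on the likelihood projection $\arg\max_{z\in\mathcal C(x)}\pi_0(z)$ gives $p_1\ge1-2\exp(-e^{\Delta H})$. If $\log N\le S_\infty-\Delta H$, every student has pass rate at most $e^{-\Delta H}$.*

A static pool fitted to convergence is the case $k=1$ of (b). Table 1 collects the thresholds.

**Table 1: The value of $\log N$ that each recipe needs, starting from $G$.** The last column is per symbol, for $g_j=(0.8,0.2)$.

| Target | Threshold | Example |
|---|---|---|
| Gold solution | $S_1$ | 0.500 |
| Prefix-preserving correction, refreshed | $S_1$ | 0.500 |
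| Minimal edit, static pool | $S_1$ | 0.500 |
| **Minimal edit, refreshed** | $S_2$ | **0.305** |
| Likelihood projection (best possible) | $S_\infty$ | 0.223 |

Between $S_2$ and $S_1$, editing in hindsight is exponentially better than waiting for a mistake. A viable prefix can still be a poor one, because it leaves very few correct continuations. A prefix-preserving projector never changes such a prefix, whereas a minimal edit does.

Between $S_\infty$ and $S_2$, the minimal edit fails as a surrogate. The likelihood projection, which is Definition 1 of Deshmukh et al., succeeds in one round. From the same start, minimal edits fail for exponentially many rounds.

### 4.4 RQ4: What does the student turn into?

Above the threshold, editing essentially stops once the student passes. The destination of the loop is visible just below the threshold, where editing continues. Write $\pi_{k,j}$ for the marginal of $\pi_k$ at position $j$, and let $g_j^{(2)}\propto g_j^2$.

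**Theorem 3 (Square law).** *Let $\lambda=0$ and $\pi_0=G^{(\alpha)}$ with $\alpha\in[0,1]$. Suppose $S_2-2\Delta H\le\log N\le S_2-\Delta H$. There are $C=C(\gamma)$ and $k_0=k_0(\gamma,\Delta)$ such that, for $k_0\le k\le e^{cH}$,*

$$\frac1H\sum_{j=1}^H\big\|\pi_{k,j}-g_j^{(2)}\big\|_1\;\le\;C\Delta .$$

The destination does not depend on $\alpha$. Keeping every target close to the current student thus does not keep the student close to its initialization.

### 4.5 RQ5: Does the square law need independent positions?

Now let $G$ be any positive distribution on any finite metric space $(\mathcal Y,d)$. For an edit budget $m$, let $\mathcal B(y)=\{z:d(y,z)\le m\}$ and $v_m=\max_y|\mathcal B(y)|$. Assume that steps of size at most $m$ connect $\mathcal Y$.

The *budgeted projector* returns a uniformly chosen list entry in $\mathcal B(y)$, whether or not $y$ is correct. If there is no such entry, it leaves $y$ unchanged.

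**Theorem 4 (Any teacher, any metric).** *Use the budgeted projector with any $N\ge1$.*

*(a) The students converge to a limit $\pi_\infty$ that does not depend on $\pi_0$. The law of the returned corrections converges to $Q(y)\propto G(y)\,G(\mathcal B(y))$, and*

$$\mathrm{KL}\big(Q\,\|\,G^{(2)}\big)\le\log v_m,\qquad \mathrm{TV}(\pi_\infty,Q)\le1-\bar\chi,$$

*where $\bar\chi$ is the limiting probability that a correction is found.*

*(b) Give the student one logit per answer. Apply the full-sequence DPO loss (Rafailov et al., 2023), with strength $\beta>0$ and positive reference $\pi_{\rm ref}$, to freshly drawn pairs $(y,y^+)$. The expected update vanishes at exactly one positive distribution,*

$$\pi\;\propto\;\pi_\infty^{1/(1+\beta)}\,\pi_{\rm ref}^{\beta/(1+\beta)} .$$

For insertions and deletions on strings of length at most $H$, we have $\log v_m=O(m\log(H|\mathcal V|))$. By comparison, $\mathrm{KL}(G\|G^{(2)})$ is linear in $H$ already for a non-uniform i.i.d. teacher.

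## 5 A Keep-or-Resample Analysis of Projected Distillation

**One round.** For $s\in[0,1]$, define

$$w_{j,s}(a)=s+(1-s)g_j(a),\qquad \kappa_{j,s}(a)=1-\frac{s}{w_{j,s}(a)},$$

$$K_{j,s}(a,\cdot)=\kappa_{j,s}(a)\,\delta_a+\big(1-\kappa_{j,s}(a)\big)\,g_j .$$

This kernel keeps a symbol with a probability that increases with $g_j(a)$, and otherwise resamples it from the teacher. Let $K_s$ be the product kernel, so that $K_s(y,z)\propto G(z)s^{d(y,z)}$. It leaves $G_s$ invariant. Put

$$D_y(s)=\mathbb E_{z\sim K_s(y,\cdot)}\,d(y,z),\qquad I_y(s)=\mathrm{KL}\big(K_s(y,\cdot)\,\|\,G\big).$$

A correction behaves like a draw from $K_s(y,\cdot)$, where $s$ is roughly the smallest value above $\lambda$ with $I_y(s)\le\log N$ (Lemmas 2 and 3).

**Above the threshold.** Write $\ell_j=-\log g_j$, and let $T_j$ be its mean under the $j$-th marginal of $G_\lambda$, so that $T(\lambda)=\sum_jT_j$. We use the potential

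$$\psi(y)=\sum_j w_{j,\lambda}(y_j)\,\big(T_j-\ell_j(y_j)\big).$$

The $j$-th marginal of $G_\lambda$ is proportional to $g_jw_{j,\lambda}$, so the $j$-th summand has mean zero under $g_j$. Hence

$$K_s\psi(y)-\psi(y)=s\sum_j\frac{w_{j,\lambda}(y_j)}{w_{j,s}(y_j)}\,\big(\ell_j(y_j)-T_j\big). \tag{2}$$

We show that for every edit size the projector is likely to use, the sum on the right is at least about $\log N-T(\lambda)$. Each edited symbol then raises $\psi$ by a constant on average, and the range of $\psi$ is $O(H)$.

**Below the threshold.** Invariance of $G_s$ is not enough here, because a changing sequence of edit sizes might overshoot all of these laws. Lemma 4 shows that it cannot.

## 6 Conclusion

We determined when projected distillation succeeds against a random verifier. Refreshed minimal edits pull the student toward the squared teacher. This lowers the required value of $\log N$ from $S_1$ to exactly $S_2$. The gain shrinks as the edits grow, and it disappears if the minimal edits are mined once or if the projector waits for a mistake. The first two effects agree in direction with the ablations of Deshmukh et al.

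**Limitations and future work.** The sharp threshold assumes independently drawn correct answers, independent positions and substitution edits. For dependent teachers and other metrics we prove only the limit law of Theorem 4, with no rate of convergence. We do not analyze the diff-localized contrast, and we have not tested the square law on language models. Between $S_2$ and $S_1$, the number of refreshes needed to reach a fixed pass rate is unbounded and at most $O(H)$. Its exact order is open.

## Appendix A: Notation

Let $Y_0\sim\pi_0$, and let $Y_{i+1}$ be the target for the attempt $Y_i$ on a fresh problem. Then $(Y_i)$ is a Markov chain with $Y_i\sim\pi_i$.

"With high probability" (w.h.p.) means with probability at least $1-e^{-cH}$ for $H\ge H_0$. The constants depend only on $\gamma$ and the other fixed parameters, and never on $y$, $N$ or the $g_j$.

A statistic is *additive* if $h(y)=\sum_jh_j(y_j)$. The *oscillation* of a function is its maximum minus its minimum. Entropy is written $\mathrm{Ent}$.

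Put $b=\log(1/\gamma)$. Since $\gamma\le g_j\le1-\gamma$, we have $\gamma\le\ell_j\le b$ and $S_\infty\ge\gamma H$. If $\log N<\gamma H/2$, then (1) shows that every student has pass rate at most $e^{-\gamma H/2}$. In proving Theorems 1 and 2 and the lemmas, we therefore assume $\log N\ge\gamma H/2$.

The kernel $K_{j,s}$ changes the symbol $a$ with probability $s(1-g_j(a))/w_{j,s}(a)$. The derivative of this probability in $s$ is $g_j(a)(1-g_j(a))/w_{j,s}(a)^2\in[\gamma^2,1/\gamma]$. Hence

$$D_y(0)=0,\qquad \gamma^2H\le D_y'\le H/\gamma,\qquad D_y(1)\le(1-\gamma)H. \tag{3}$$

By the definitions and the convexity of relative entropy,

$$I_y(0)=\ell(y),\qquad I_y(1)=0,\qquad I_y(s)\le\sum_j\kappa_{j,s}(y_j)\,\ell_j(y_j). \tag{4}$$

Each summand of $I_y(s)$ is the same continuous function of $(s,g_j(y_j))\in[0,1]\times[\gamma,1-\gamma]$. The functions $s\mapsto I_y(s)/H$ are therefore uniformly equicontinuous, with a modulus that depends only on $\gamma$.

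## Appendix B: Proofs

### B.1 How large the correction is

Fix an attempt $y$, and let $\rho_u=G\{z:d(y,z)=u\}$. We use the theorem of Darroch (1964): if a sum of independent Bernoulli variables has an integer mean, then that integer is a mode.

**Lemma 1 (Sphere masses).** *Suppose $u=D_y(\sigma)$ is an integer, with $\sigma\in(0,1]$. The sphere of radius $u$ has mass $\rho_ue^{I_y(\sigma)}$ under $K_\sigma(y,\cdot)$, and this mass lies in $[1/(H+1),1]$. Moreover, for every $r$,*

$$\rho_r\sigma^r\le(H+1)\,e^{-2(r-u)^2/H}\rho_u\sigma^u. \tag{5}$$

*Proof.* Let $W=\prod_jw_{j,\sigma}(y_j)$. The sphere of radius $r$ has mass $\rho_r\sigma^r/W$, and $I_y(\sigma)=u\log\sigma-\log W$. This gives the formula. The radius $u$ is a mode among $H+1$ values, which gives the lower bound. By Hoeffding's inequality, the sphere of radius $r$ has mass at most $e^{-2(r-u)^2/H}$, which gives (5). ∎

**Lemma 2 (Edit size).** *Let $\lambda<1$ and $0<\varepsilon<\min\{\gamma/2,1-\lambda\}$. There is an event of high probability, determined by the distances $d(y,Z_k)$ and the selected index, on which the following holds. Either $y$ is correct, or $d(y,y^+)=D_y(s)$ for some $s\in(0,1]$ and*

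*(a) $\ell(y)\ge\log N-\varepsilon H$;*

*(b) $I_y(s)\le\log N+\varepsilon H$;*

*(c) $s\ge\lambda-\varepsilon$;*

*(d) $s\le\lambda+\varepsilon$ or $I_y(s)\ge\log N-\varepsilon H$.*

*Proof.* Choose $0<\theta\le\gamma^2\varepsilon/3$ so that $|s-\sigma|\le2\theta/\gamma^2$ implies $|I_y(s)-I_y(\sigma)|\le\varepsilon H/2$. Put $\eta=\theta^2/2$. Let $n_u$ count the list entries at distance $u$ from $y$, and let $r=d(y,y^+)$. Our event is that, for every $u$:

- (E1) $n_u\le e^{\eta H}N\rho_u$;
- (E2) $n_u\ge N\rho_u/2$ whenever $N\rho_u\ge e^{\eta H}$;
- (E3) $n_r\lambda^r\ge e^{-\eta H}n_u\lambda^u$, if $\lambda>0$ and $y$ is wrong.

By Markov's inequality, Chebyshev's inequality and Definition 1 respectively, these fail with total probability at most $6(H+1)e^{-\eta H}$. Suppose they hold and $y$ is wrong. Since $n_0=0$ and $\rho_0=e^{-\ell(y)}$, (E2) gives (a). Since $n_r\ge1$, (E1) gives

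$$N\rho_r\ge e^{-\eta H}. \tag{6}$$

*Claim.* No integer $u=D_y(\sigma)$ with $\sigma\in(0,1]$ lies between $D_y(\lambda)$ and $r$ and satisfies both $|u-r|\ge\theta H$ and $N\rho_u\ge e^{\eta H}$.

For $\lambda=0$, such a $u$ would have $u<r$ and $n_u\ge1$, contradicting minimality. For $\lambda>0$, the position of $u$ gives $(\lambda/\sigma)^{r-u}\le1$. Then (E1), (5) and (E2) give
$$n_r\lambda^r\le2(H+1)e^{-3\eta H}n_u\lambda^u,$$
contradicting (E3). This proves the claim.

Let $s=D_y^{-1}(\min\{r,D_y(1)\})$. Suppose (d) fails for this $s$, and take $u=\lfloor D_y(s)-\theta H\rfloor$. By (3), $u=D_y(\sigma)$ with $\lambda<\sigma<s$ and $s-\sigma\le2\theta/\gamma^2$. Thus $I_y(\sigma)\le\log N-\varepsilon H/2$. Lemma 1 gives $N\rho_u\ge e^{\varepsilon H/2}/(H+1)$, contradicting the claim. So (d) holds.

The value $s=1$ violates (d), by (4) and the choice of $\varepsilon$. Hence $s<1$ and $r=D_y(s)$. Now (6) and Lemma 1 give (b).

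Finally, suppose $s<\lambda-\varepsilon$, and take $u=\lfloor D_y(\lambda)\rfloor\ge r+\theta H$. Since $u>r$ and $\sigma\le1$, (5) and (6) give $N\rho_u\ge e^{3\eta H}/(H+1)$. This contradicts the claim and proves (c). ∎

### B.2 Which symbols the correction changes

Part (b) of the next lemma stays accurate even for a one-symbol edit. This lets us follow the student all the way to a correct answer.

**Lemma 3 (Law of the correction).** *Condition on the distances and the selected index, and suppose $r=d(y,y^+)=D_y(s)$ with $s\in(0,1]$. Let $h$ be additive, with summands of oscillation at most $b$. Then*

*(a) $\Pr\big[\,|h(y^+)-K_sh(y)|\ge\varepsilon bH\,\big]\le2(H+1)e^{-2\varepsilon^2H}$ for every $\varepsilon>0$;*

*(b) $|\mathbb E\,h(y^+)-K_sh(y)|\le4bs/\gamma^4$.*

*Proof.* The selection sees only distances. So $y^+$ has the law of $G$ conditioned on the sphere of radius $r$, which is also the law of $K_s(y,\cdot)$ conditioned on that sphere. Hoeffding's inequality and Lemma 1 give (a).

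For (b), put $o_j=(1-g_j(y_j))/g_j(y_j)\in[\gamma,1/\gamma]$ and $q_j(t)=to_j/(1+to_j)$. The changed positions form an $r$-subset, chosen with probability proportional to the product of its weights $o_j$. Let $\xi_j$ indicate that position $j$ changes, and let $\iota_j=\mathbb E\xi_j$.

Under $K_s$, position $j$ changes with probability $q_j(s)$. In both cases a changed symbol has law $g_j$ conditioned to differ from $y_j$. It therefore suffices to show that $\sum_j|\iota_j-q_j(s)|\le4s/\gamma^4$.

Exchanging $j$ and $k$ in the subset gives
$$o_k\,\mathbb E[\xi_j(1-\xi_k)]=o_j\,\mathbb E[\xi_k(1-\xi_j)].$$
Put $U=\sum_ko_k(1-\xi_k)$. Summing over $k$ gives $\mathbb E[\xi_jU]=o_jr(1-\iota_j)$. With $t=r/\mathbb EU$, this rearranges to

$$\iota_j-q_j(t)=-\frac{\mathrm{Cov}(\xi_j,U)}{(1+to_j)\,\mathbb EU}.$$

For $j\ne k$, the covariance of $\xi_j$ and $\xi_k$ has the sign of $e_{r-2}e_r-e_{r-1}^2$. Here the $e_i$ are the elementary symmetric polynomials of the other weights, with $e_{-1}=0$. This quantity is nonpositive by Newton's inequalities. Since $\sum_k\xi_k$ is constant,
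$$\sum_k|\mathrm{Cov}(\xi_j,\xi_k)|=2\,\mathrm{Var}\,\xi_j\le2\iota_j.$$

By (3), $\mathbb EU\ge\gamma(H-r)\ge\gamma^2H$ and $r\le sH/\gamma$. Therefore

$$\sum_j|\iota_j-q_j(t)|\le\frac{2r/\gamma}{\gamma^2H}\le\frac{2s}{\gamma^4}.$$

The differences $q_j(t)-q_j(s)$ all have the same sign, and $\sum_jq_j(s)=r=\sum_j\iota_j$. So their absolute values also sum to at most $2s/\gamma^4$. ∎

### B.3 Every edited symbol makes progress

*Proof of Theorem 1(a).* A wrong attempt needs at least one edit, so $1-p_i\le m_i$.

Let $\lambda<1$. Choose $\varepsilon$ as in Lemma 2, with $\varepsilon(1+b/\gamma)\le\Delta/4$. Suppose the event of that lemma holds and $y$ is wrong. By Lemma 2(c), there are two cases.

*Case $|s-\lambda|\le\varepsilon$.* Each ratio $w_{j,\lambda}/w_{j,s}$ is within $\varepsilon/\gamma$ of $1$. By Lemma 2(a), the sum in (2) is at least
$$\ell(y)-T(\lambda)-\varepsilon bH/\gamma\ge3\Delta H/4.$$

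*Case $s>\lambda+\varepsilon$.* Here $\kappa_{j,s}\le w_{j,\lambda}/w_{j,s}\le1$. By (4) and Lemma 2(d), the sum in (2) is at least
$$I_y(s)-T(\lambda)\ge3\Delta H/4.$$

Each summand of $\psi$ has oscillation at most $b$. Indeed, $T_j-\ell_j$ lies in an interval of length $b$ that contains $0$, and $0<w_{j,\lambda}\le1$. Lemma 3(b) and (3) now show that the conditional mean of $\psi(y^+)-\psi(y)$ is at least

$$s\Big(\frac{3\Delta H}4-\frac{4b}{\gamma^4}\Big)\ge\frac{s\Delta H}2\ge\frac{\gamma\Delta}2\,d(y,y^+).$$

The last bound also holds when $y$ is correct, since nothing changes. Including the exceptional event, we obtain

$$\mathbb E\,\psi(Y_{i+1})-\mathbb E\,\psi(Y_i)\ge\frac{\gamma\Delta}2\big(m_i-e^{-cH}\big).$$

Sum over $i<M$. The oscillation of $\psi$ is at most $bH$, so the claim follows with $C=2b/(\gamma\Delta)$.

Now let $\lambda=1$. Let $U_i\sim G$ be a uniformly chosen list entry in round $i$, used as the target if the attempt is wrong. Call an answer *safe* if its surprisal is at most $\log N-\Delta H/2$. Each $U_i$ is safe w.h.p. by Hoeffding's inequality, and a safe attempt is correct w.h.p. by (1).

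Every wrong attempt after the first is some $U_i$, and each $U_i$ is replaced the first time it is wrong. The expected number of wrong attempts is therefore at most $1+2Me^{-cH}$. Each costs at most $H$ edits, and decreasing $c$ gives the claim. ∎

### B.4 No sequence of edit sizes overshoots

**Lemma 4 (No overshoot).** *For $\alpha\in[0,1]$, $k\ge0$ and any $\sigma_1,\dots,\sigma_k\in[\lambda,1]$,*

$$\mathbb E_{G^{(\alpha)}}\big[K_{\sigma_1}\cdots K_{\sigma_k}\ell\big]\ge T(\lambda).$$

*Proof.* It suffices to treat one position, so we drop $j$. Order the symbols so that $g$ is nondecreasing. Let $\nu\propto g\,w_\lambda$, and write $\bar h=\mathbb E_gh$. Call $h$ *admissible* if $\min\{h,\bar h\}$ is nonincreasing. The function $\ell=-\log g$ is admissible.

For admissible $h$, the set $\{h<\bar h\}$ is a final segment of the order. Hence

$$\mathbb E_g\big[\phi\,(h-\bar h)\big]\le0\quad\text{for every nondecreasing }\phi. \tag{7}$$

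To see this, subtract from $\phi$ a constant lying between its values on the two segments. The expectation is unchanged, and every term becomes nonpositive.

Let $h$ be admissible, let $s\ge\lambda$, and put $h'=K_sh=\bar h+\kappa_s(h-\bar h)$. The function $\kappa_s$ is nonnegative and nondecreasing, so (7) gives $\overline{h'}\le\bar h$. Also,
$$\min\{h',\bar h\}=\bar h-\kappa_s\,(\bar h-h)_+$$
is nonincreasing. Taking its minimum with $\overline{h'}$ shows that $h'$ is admissible.

The ratio $w_\lambda/w_s$ is nondecreasing, since its derivative in $g$ is $(s-\lambda)/w_s^2$. By (7),

$$\mathbb E_\nu[h'-h]=-\frac{s}{\mathbb E_gw_\lambda}\,\mathbb E_g\Big[\frac{w_\lambda}{w_s}(h-\bar h)\Big]\ge0 .$$

By induction, $h=K_{\sigma_1}\cdots K_{\sigma_k}\ell$ is admissible and $\mathbb E_\nu h\ge\mathbb E_\nu\ell$. Applying (7) with $\phi=-g^{\alpha-1}$ and with $\phi=w_\lambda$ gives $\mathbb E_{g^{(\alpha)}}h\ge\bar h\ge\mathbb E_\nu h$. ∎

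### B.5 Errors do not accumulate over the rounds

**Lemma 5 (Tracking).** *Assume the hypotheses of Theorem 1(b), with $\lambda<1$. There is $s_*=s_*(\gamma,\Delta)>0$ with the following property. Fix $\zeta\in(0,\Delta/2]$, a round $k$, and an additive $f$ with summands in $[0,b]$. With probability at least $1-(k+1)e^{-cH}$, there are $\sigma_0,\dots,\sigma_{k-1}\in[\max\{\lambda,s_*\},1]$ such that the product laws $\mu_i=\pi_0K_{\sigma_0}\cdots K_{\sigma_{i-1}}$ satisfy*

*(a) $\ell(Y_k)\ge\log N+\Delta H/2$ and $|f(Y_k)-\mathbb E_{\mu_k}f|\le\zeta H$;*

*(b) if $\lambda=0$, then $\mathbb E_{y\sim\mu_i}I_y(\sigma_i)\ge\log N-3\zeta H$ for all $i<k$.*

*The constants $c,H_0$ may depend on $\zeta$, but not on $k$ or $f$.*

*Proof.* Choose $s_*\in(0,1)$ so that $I_y(s)\ge\ell(y)-\Delta H/4$ for $s\le s_*$. Choose $L\ge1$ with $b(1-s_*)^L\le\zeta/2$. Then choose $\varepsilon$ as in Lemma 2, small enough that:

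- $\varepsilon<\min\{s_*,\Delta/4,\zeta\}$ and $3Lb\varepsilon/\gamma\le\zeta/2$;
- changing $s$ by at most $2\varepsilon$ changes $I_y(s)$ by at most $\zeta H$.

Let $\Sigma$ be a finite $\varepsilon$-net of $[\max\{\lambda,s_*\},1]$. Let $\mathcal F_0$ consist of $\ell$, $f$, and the statistics $y\mapsto I_y(\sigma)$ for $\sigma\in\Sigma$. Let $\mathcal F$ consist of their images under products of at most $L$ kernels $K_\sigma$ with $\sigma\in\Sigma$. All of these are additive with summands in $[0,b]$, and their number is bounded independently of $H$.

Call the start *good* if $|h(Y_0)-\mathbb E_{\pi_0}h|\le\zeta H/2$ for all $h\in\mathcal F$. This holds w.h.p. by Hoeffding's inequality.

Suppose $\ell(Y_i)\ge\log N+\Delta H/2$. Then w.h.p. $Y_i$ is wrong and the conclusions of Lemma 2 hold, with some parameter $s_i$. Parts (b) and (c) of that lemma give $s_i>s_*$ and $s_i\ge\lambda-\varepsilon$. So some $\sigma_i\in\Sigma$ is within $2\varepsilon$ of $s_i$. By Lemma 3(a) and the derivative bound preceding (3), w.h.p.

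$$|h(Y_{i+1})-K_{\sigma_i}h(Y_i)|\le3\varepsilon bH/\gamma\qquad\text{for all }h\in\mathcal F. \tag{8}$$

Call round $i$ *good* if all of this happens.

Suppose the start and the rounds before $n$ are good. Take $h\in\mathcal F_0$, and put $t=\min\{n,L\}$ and $h'=K_{\sigma_{n-t}}\cdots K_{\sigma_{n-1}}h$. Applying (8) $t$ times gives $|h(Y_n)-h'(Y_{n-t})|\le\zeta H/2$.

Moreover, $h'(Y_{n-t})$ is within $\zeta H/2$ of $\mathbb E_{\mu_{n-t}}h'=\mathbb E_{\mu_n}h$. If $t=n$, this is because the start is good. If $t=L$, it is because $K_{j,\sigma}(a,\cdot)\ge\sigma g_j$, so each kernel multiplies the oscillation of each summand by at most $1-s_*$. Hence

$$|h(Y_n)-\mathbb E_{\mu_n}h|\le\zeta H\qquad\text{for all }h\in\mathcal F_0. \tag{9}$$

Lemma 4 now gives $\ell(Y_n)\ge T(\lambda)-\zeta H\ge\log N+\Delta H/2$. Round $n$ is therefore good w.h.p., conditionally on the past. Induction and a union bound prove (a).

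If $\lambda=0$, then $s_i>s_*>\varepsilon$, so Lemma 2(d) gives $I_{Y_i}(s_i)\ge\log N-\zeta H$. Replacing $s_i$ by $\sigma_i$ and applying (9) proves (b). ∎

*Proof of Theorem 1(b).* For $\lambda<1$, combine Lemma 5(a) with (1) and decrease $c$.

For $\lambda=1$, the attempt $Y_i$ is one of $Y_0,U_0,\dots,U_{i-1}$. Each has a product law with mean surprisal at least $S_1$, by Lemma 4 with $k=0$. Each therefore has surprisal at least $\log N+\Delta H/2$ w.h.p. A union bound and (1) finish the proof. ∎

### B.6 The threshold as a function of edit size

*Proof of Corollary 1.* The $j$-th marginal of $G_\lambda$ is

$$(1-\vartheta_j)\,g_j^{(2)}+\vartheta_j\,g_j,\qquad \vartheta_j=\frac{\lambda}{\lambda+(1-\lambda)\|g_j\|_2^2}. \tag{10}$$

The weight $\vartheta_j$ increases with $\lambda$. Also, $\mathbb E_{g_j}\ell_j\ge\mathbb E_{g_j^{(2)}}\ell_j$ by (7) with $\phi=g_j$. So $T$ is nondecreasing.

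The pair defining $m(\lambda)$ differs at position $j$ with probability $\vartheta_j(1-\|g_j\|_2^2)$. For a common law this gives $\vartheta_j=m(\lambda)/m(1)$, and the formula follows from (10). ∎

To justify the reading of $m(\lambda)$ in Sec. 4.2, let $\lambda<1$ and $y\sim G_\lambda$. Suppose $\log N=T(\lambda)+o(H)$, so that $|\ell(y)-\log N|\le\varepsilon H$ w.h.p. By (4), $I_y(s)\le(1-s)\ell(y)$. Parts (c) and (d) of Lemma 2 then force $|s-\lambda|\le2\varepsilon/\gamma$ whenever $y$ is wrong. Finally, $D_y(\lambda)$ concentrates around its mean $m(\lambda)$. The case $\lambda=1$ is immediate.

### B.7 The baselines

*Proof of Theorem 2.* (a) Since $S_1\le bH$, we have $\Delta\le b$. Put $\varepsilon=\gamma\Delta/(4b)\le\gamma/4$. Let $t$ be the largest index with $\sum_{j\le t}\mathrm{Ent}(g_j)\le\log N-\varepsilon H$. The remaining positions have entropy at least $\Delta H$, so $H-t\ge\Delta H/b$.

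W.h.p. the first $t$ symbols of $Y_0$ have surprisal between $\log N-2\varepsilon H$ and $\log N-\varepsilon H/2$. In each round, such a prefix is viable except with probability $\exp(-e^{\varepsilon H/2})$, and it is then kept. Every answer that begins with it has surprisal at least
$$\log N-2\varepsilon H+\gamma(H-t)\ge\log N+2\varepsilon H.$$
A union bound over the rounds and (1) give the claim.

(b) Suppose $\ell(y)\ge\log N+\Delta'H$ for some constant $\Delta'>0$. Choose $s'\in(0,1)$ so that $I_y(s)\ge\ell(y)-\Delta'H/2$ for $s\le s'$, and take $\varepsilon$ sufficiently small. W.h.p. $y$ is wrong and Lemma 2(b) gives $s>s'$. Lemma 2(d) then gives $I_y(s)\ge\log N-\varepsilon H$.

By concavity, each $K_{j,s}(a,\cdot)$ has entropy at least $s\,\mathrm{Ent}(g_j)\ge s'\gamma$. Hence

$$K_s\ell(y)=I_y(s)+\mathrm{Ent}\big(K_s(y,\cdot)\big)\ge\log N+(s'\gamma-\varepsilon)H .$$

By Lemma 3(a), w.h.p. $\ell(y^+)\ge\log N+s'\gamma H/2$. A positive margin therefore survives each round. Start with the margin $\Delta/2$, which $Y_0$ has w.h.p., repeat $k$ times, and apply (1).

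(c) By (1), any fixed mode of $G$ is correct with probability at least $1-\exp(-e^{\Delta H})$. With at least this probability, the likelihood projection is some mode of $G$. That mode passes a fresh problem with at least the same probability. The second statement is the upper bound in (1). ∎

### B.8 The student approaches the squared teacher

*Proof of Theorem 3.* The left side is at most $2$. By enlarging $C$, we may thus assume that $\Delta$ is smaller than a constant depending only on $\gamma$. In particular, $\log N\ge\gamma H/2$.

Apply Lemma 5 with $\zeta=\Delta/3$ and $f_j=b\cdot\mathbf 1[\pi_{k,j}>g_j^{(2)}]$, and work on its event. Then

$$\mathbb E_{y\sim\mu_i}I_y(\sigma_i)\ge S_2-3\Delta H\qquad(i<k). \tag{11}$$

Let $\delta_i=\frac1H\sum_j\|\mu_{i,j}-g_j^{(2)}\|_1$. By (10), the invariant law of $K_{j,s}$ is within $2s/\gamma$ of $g_j^{(2)}$ in $\ell_1$. The operator $K_{j,s}-\mathrm{Id}$ has norm at most $2s/\gamma$ on signed measures. So $K_{j,s}$ moves $g_j^{(2)}$ by at most $4s^2/\gamma^2$. It also contracts distances between laws by the factor $1-s$. Thus

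$$\delta_{i+1}\le(1-\sigma_i)\,\delta_i+4\sigma_i^2/\gamma^2. \tag{12}$$

*The student gets close.* Put $\Psi_i=\mathbb E_{\mu_i}\psi/H$. For $\lambda=0$, the ratio in (2) lies between $\kappa_{j,s}$ and $1-\gamma s$. Using (4), (11) and $S_2\ge\gamma H$, we get
$$\Psi_{i+1}-\Psi_i\ge\sigma_i(\gamma^2\sigma_i-3\Delta).$$

Let $A=4/\gamma^4$ and $W_i=\delta_i-A\Psi_i$. Together with (12), this gives
$$W_{i+1}-W_i\le-\sigma_i(\delta_i-3A\Delta).$$
The $W_i$ lie in an interval of length $2+Ab$, and $\sigma_i\ge s_*$. So $\delta_i\le6A\Delta$ for some $i\le k_0(\gamma,\Delta)$.

*The student stays close.* The kernel $K_{j,s}$ changes a symbol with probability $q\in[\gamma s,s/\gamma]$. It raises the mean of $\ell_j$ by at most $qb$, and its entropy is at least $q\log(1/q)$. Combining this with (4), we have for every $y$

$$\frac{\ell(y)-I_y(s)}H\ge\omega(s):=\max\Big\{\gamma s,\ \gamma s\log\frac\gamma s-\frac{bs}\gamma\Big\}.$$

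If $\delta_i\le6A\Delta$, then (11) gives $\omega(\sigma_i)\le(6Ab+3)\Delta$. We have $\omega(s)\ge\gamma s$, and $\omega(s)/s\to\infty$ as $s\to0$. For small enough $\Delta$, this forces $4\sigma_i/\gamma^2\le6A\Delta$. By (12), $\delta_{i+1}\le6A\Delta$. Hence $\delta_k\le6A\Delta$.

Finally, the choice of $f$ and Lemma 5(a) give

$$\frac b2\sum_j\|\pi_{k,j}-g_j^{(2)}\|_1=\mathbb Ef(Y_k)-\mathbb E_{G^{(2)}}f\le(\zeta+3Ab\Delta)H+bH(k+1)e^{-cH}.$$

For $k\le e^{cH/2}$ and large $H$, the last term is at most $\Delta H$. ∎

### B.9 Arbitrary teachers and metrics

*Proof of Theorem 4.* (a) A correction of $y$ is found with probability $\chi(y)=1-(1-G(\mathcal B(y)))^N$. When found, it has law $G(\cdot\mid\mathcal B(y))$. So for $z\in\mathcal B(y)\setminus\{y\}$, the transition probability is $P(y,z)=\chi(y)G(z)/G(\mathcal B(y))$.

This chain is irreducible and aperiodic. It is reversible with respect to $\pi_\infty(y)\propto G(y)G(\mathcal B(y))/\chi(y)$, so $\pi_i\to\pi_\infty$.

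At stationarity, given that a correction is found, the pair $(y,y^+)$ has law
$$J(y,z)=G(y)G(z)\,\mathbf 1[d(y,z)\le m]/\Omega,$$
where $\Omega\ge\Omega_0:=\sum_yG(y)^2$. Both marginals of $J$ equal $Q$. In particular $\pi_\infty\ge\bar\chi Q$, which gives the total variation bound. Moreover,

$$2\,\mathbb E_Q\ell+\log\Omega=\mathrm{Ent}(J)\le\mathrm{Ent}(Q)+\log v_m .$$

Therefore $\mathrm{KL}(Q\|G^{(2)})=2\,\mathbb E_Q\ell+\log\Omega_0-\mathrm{Ent}(Q)\le\log v_m$.

(b) Put $u=(\pi/\pi_{\rm ref})^\beta$. The DPO loss of a pair $(y,z)$ is $\log(1+u(y)/u(z))$. Its negative gradient raises the logit of $z$ and lowers the logit of $y$, each by $\beta u(y)/(u(y)+u(z))$.

Let $F=\pi u/\pi_\infty$ and $a(y,z)=\pi_\infty(y)P(y,z)/(u(y)+u(z))$. The weights $a$ are symmetric by reversibility. The expected update of the logit of $z$ is

$$\beta\sum_ya(y,z)\,\big(F(y)-F(z)\big).$$

By the maximum principle on a connected graph, this vanishes for all $z$ exactly when $F$ is constant. That is the condition $\pi^{1+\beta}\propto\pi_\infty\pi_{\rm ref}^\beta$. ∎

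### B.10 Scope of the analysis

**Remark 1 (The thresholds belong to the training loops).** Only $S_\infty$ is a barrier for all learners. A learner that knows the model can estimate $G$ from gold solutions and output its mode. The other thresholds measure how much sharpening each recipe performs by itself, when it simply fits its targets.

**Remark 2 (Smaller student classes).** For $\lambda<1$, the proof of Theorem 1(a) uses the refit only through $\mathbb E_{\pi_{i+1}}\psi=\mathbb E\,\psi(y^+)$. It therefore holds for every refit that reproduces the per-position marginals of the targets, including maximum likelihood over product distributions.
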